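\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{aspta}{Assumption A}
\newtheorem*{asptb}{Assumption B}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Ps}{\mathbf{P}^\star}
\newcommand{\fs}{f^\star}
\newcommand{\qs}{{q^\star}}
\newcommand{\Nb}{N_{[\,]}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\argmax}{\mathop{\mathrm{argmax}}}

\begin{document}

\title[A Wilks theorem without regularity]{A Wilks theorem without regularity\\ and exact minimal penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

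\begin{abstract}
Consider the likelihood ratio statistic of two nested models for i.i.d.\ data. Outside regular parametric families, its limit law depends on the model and is seldom explicit. We show that its tail is nonetheless universal. Under metric assumptions that require no differentiability, identifiability or Gaussian limit, the tail is within a constant factor of a chi-square tail, whose number $d$ of degrees of freedom is a dimension measured in the Hellinger distance. This number need not be an integer. The bounds are two-sided and nonasymptotic. They hold on average over comparable sample sizes, and at each sample size when relative entropy spheres have dimension $d-1$. The same number determines the pathwise fluctuations through an integral test. This yields a necessary and sufficient condition for strong consistency of penalized likelihood order estimators, with no prior bound on the order.
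\end{abstract}

\maketitle

\section{Introduction}

Let $(X_k)_{k\ge1}$ be i.i.d.\ with density $\fs$, and let $\M_0\subset\M_1$ be two families of densities that contain $\fs$. The amount by which the larger family overfits the data is measured by the likelihood ratio statistic
$$
\Lambda_n=\sup_{f\in\M_1}\ell_n(f)-\sup_{f\in\M_0}\ell_n(f),\qquad
\ell_n(f)=\sum_{i=1}^n\log f(X_i).
$$
Its tail calibrates tests and confidence regions, and its almost sure growth determines how heavily a model selection criterion must penalize $\M_1$. In regular parametric families, both are governed by the number $d$ of additional parameters. By the theorem of Wilks \cite{Wil}, the limiting tail is
\begin{equation}\label{eq:chi}
\PP[\chi^2_d\ge2x]\asymp x^{d/2-1}e^{-x},\qquad x\ge1.
\end{equation}
For Gaussian means, Kolmogorov's test in the form of \cite{DE} states that $\Lambda_n$ exceeds a nondecreasing function $\varphi(n)\ge1$ infinitely often precisely when
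\begin{equation}\label{eq:series}
I_d(\varphi)=\sum_{n\ge1}\frac{\varphi(n)^{d/2}e^{-\varphi(n)}}{n}
\end{equation}
is infinite.

These results rest on a quadratic expansion of the likelihood, which many models do not admit. Densities may have jumps or cusps at unknown locations, and parameters may lie on a boundary or be unidentified under $\M_0$. Limit laws have been obtained for one class of such models after another \cite{Che,IH,LS,EHBA}; see \cite{BM} for a review. They involve Gaussian projections on cones, fractional Brownian motions and compound Poisson processes, and have no apparent common form.

Entropy methods treat these models together, but lose precision. They give tail bounds of the form $Ce^{-x/C}$ \cite{WS,vdG}, which control quantiles only up to a multiplicative constant. The same precision appears in recent nonasymptotic versions of the Wilks theorem \cite{CPZ}. By such methods Gassiat and van Handel \cite{GvH} proved that $\Lambda_n=O(\eta\log\log n)$ a.s.\ when $\M_1$ has local bracketing dimension $\eta$, and deduced strong consistency of order estimators without a prior bound on the order. They showed that the rate $\log\log n$ is minimal when the normalized scores form a Donsker class, a condition that excludes jumps and sharp cusps. They did not identify the critical penalty, and pointed out that it might depend on $\fs$ and so be unusable. They also observed \cite[Remark 2.8]{GvH} that in regular models $\limsup\Lambda_n/\log\log n=1$ in every dimension. That observation is our starting point.

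The main result of this paper is that neither \eqref{eq:chi} nor \eqref{eq:series} depends on regularity. Suppose that the model is finite dimensional in the Hellinger distance, and let $d$ be the dimension in that distance of the set of alternatives whose best approximation in $\M_0$ is $\fs$. We show that $2\Lambda_n$ has the tail of $\chi^2_d$ up to a constant factor \emph{in the probability}, at all levels up to order $n$. In general one must average over comparable sample sizes, and we give a geometric condition under which this is unnecessary. In particular, the limit law has a chi-square tail whenever it exists. The integral test holds without change. In this count the location of a jump has two degrees of freedom, and that of a cusp has a fractional number. For order estimation, the minimal penalty turns out to be $\log\log n$ per \emph{model}, rather than per parameter, with constant one. The dimension enters only through a term of order $\log\log\log n$.

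The closest antecedent is the work of Fan, Hung and Wong \cite{FHW}, who obtain a gamma limit law, also in some nonregular models, when the level sets of the likelihood are asymptotically dilates of a fixed set. Fractional Brownian likelihoods, for instance, do not have that form. Exact tails are known for particular Gaussian limit processes \cite{MS,HP}, and Talagrand \cite{Tal} bounds the polynomial factor in the tails of Gaussian and empirical suprema by covering numbers. For the endpoint of a uniform law, the integral test is due to Robbins and Siegmund \cite{RS}. To our knowledge, no two-sided result was available for likelihood ratios under metric assumptions alone.

Our proofs use a change of measure to nearby alternatives, a device from sequential analysis \cite{Woo,SY}. In place of the Taylor expansion that usually accompanies it, we use a coding bound: a Hellinger ball of radius $n^{-1/2}$ can be coded with bounded regret by a single i.i.d.\ law. Regret bounds by chaining over small cells appear in \cite{CL}, under uniform control of log-densities; we need only bracketing. Each ball then behaves as a simple hypothesis. If it lies at distance of order $\sqrt{x/n}$ from $\fs$, its log-likelihood ratio reaches the level $x$ with probability of order $e^{-x}$. There are about $x^{d/2}$ relevant balls, and their contributions are essentially disjoint.

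Section \ref{sec:fluct} states the results on the likelihood ratio. Section \ref{sec:order} applies them to order estimation and treats histograms with unknown bins in detail. All proofs are in the appendices.

\section{Fluctuations of the likelihood ratio}\label{sec:fluct}

\subsection{Basic setting and notation}

Densities are probability densities on a $\sigma$-finite measure space $(E,\mathcal{E},\mu)$, and may vanish. We write $\|\cdot\|$ for the $L^2(\mu)$-norm and $h(f,g)=\|\sqrt f-\sqrt g\|$ for the Hellinger distance. Under $\PP_f$ the observations are i.i.d.\ with density $f$, and $\Ps=\PP_{\fs}$. For a function $w$ on $E$ we abbreviate $\EE_fw=\EE_fw(X_1)$. Define
$$
S_n(f)=\ell_n(f)-\ell_n(\fs),\qquad L_n(\M)=\sup_{f\in\M}S_n(f),\qquad
D(f)=\EE_f\log(f/\fs),
$$
so that $\Lambda_n=L_n(\M_1)-L_n(\M_0)$.

The covering number $N(\M,\delta)$ is the least number of closed Hellinger balls of radius $\delta$, centered in $\M$, that cover $\M$. The bracketing number $\Nb(\M,\delta)$ is the least number of pairs $(l,u)$ with $\|u-l\|\le\delta$ such that each $f\in\M$ satisfies $l\le\sqrt f\le u$ for some pair. A set is $\delta$-separated if distinct points are more than $\delta$ apart. For real $d>0$, $\chi_d^2$ has the gamma law with shape $d/2$ and scale $2$, so \eqref{eq:chi} remains valid.

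\begin{rem}
As in \cite{GvH}, suprema of random variables are essential suprema under $\Ps$. Each is attained on a countable subclass, to which we pass without comment.
\end{rem}

\subsection{Upper bound}

Our first result uses only the entropy assumption of \cite{GvH}. It shows that this assumption already forces the exponent of the chi-square tail.

\begin{thm}\label{thm:upper}
Let $K,\eta\ge1$, and suppose that
\begin{equation}\label{eq:ent}
\Nb(\{f\in\M:h(f,\fs)\le\eps\},\delta)\le(K\eps/\delta)^\eta
\quad\text{for all }0<\delta\le\eps.
\end{equation}
Then for all $n\ge1$ and $x\ge\eta$, with $y=K^2x/\eta$ and a universal constant $C$,
$$
\Ps\Big[\max_{n\le k\le2n}L_k(\M)\ge x\Big]\le\{Cy\log(ey)\}^{\eta/2}\,e^{-x}.
$$
\end{thm}

As a consequence, the product $\eta(q)\log\log n$ in \cite[Theorem 2.3]{GvH} can be replaced by a sum.

\begin{cor}\label{cor:upper}
For $q\ge\qs$, let the classes $\M_q^n$ increase with $n$ and satisfy \eqref{eq:ent} with constants $\eta(q)\ge q$ and $K(n,q)\ge1$, the latter nondecreasing in $n$. Let $\kappa>0$. Then $\Ps$-a.s., for all large $n$ and simultaneously for all $q\ge\qs$,
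$$
L_n(\M_q^n)\le(1+\kappa)\log\log n+C_\kappa\,\eta(q)\log(eK(2n,q)),
$$
where $C_\kappa$ depends only on $\kappa$.
\end{cor}

Both results are proved in Appendix \ref{app:upper}.

\subsection{Matching upper and lower bounds}

To identify the power of $x$, we need the entropy assumption at every point of the model, and we must account for the likelihood gained within $\M_0$. Fix $\fs\in\M_0\subset\M_1$, and put $B(f,\delta)=\{g\in\M_1:h(f,g)\le\delta\}$.

\begin{aspta}
There are constants $K\ge1$ and $d,\eps_0>0$, a function $G\ge1$, and a set $\M^\perp\subset\M_1$ containing $\fs$, such that the following hold with $\|V\|_G^2=\int V^2G^3d\mu$.
\begin{enumerate}
\item $\|\sqrt{\fs}\|_G\le K$, $f\le G\fs$ for $f\in\M_1$, and $\fs\le Gg$ for $g\in\M_0$.
\item For all $f\in\M_1$ and $\delta>0$, we have $N(B(f,\delta),\delta/2)\le K$, and there is a function $V$ with $\|V\|_G\le K\delta$ such that $|\sqrt g-\sqrt f|\le V$ for all $g\in B(f,\delta)$.
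\item For all $f\in\M^\perp$ and $g\in\M_0$,
\begin{equation}\label{eq:n1}
\EE_f\log(\fs/g)\ge h(g,\fs)^2/K.
\end{equation}
For each $f\in B(\fs,\eps_0)$ there is $g\in\M_0$ such that
\begin{equation}\label{eq:n2}
\EE_f\log(g/\fs)\ge h(g,\fs)^2/K,\qquad h(f,\M^\perp)\le Kh(g,\fs).
\end{equation}
\item For all $0<\delta\le\eps\le\eps_0$,
$$
K^{-1}(\eps/\delta)^d\le N(\M^\perp\cap B(\fs,\eps),\delta)\le K(\eps/\delta)^d.
$$
\end{enumerate}
\end{aspta}

When likelihood ratios are bounded one takes $G$ constant, and (2) amounts to requiring \eqref{eq:ent} around every point of $\M_1$. Condition (3) holds trivially for a simple hypothesis $\M_0=\{\fs\}$, with $\M^\perp=\M_1$. In general it says that $\M^\perp$ is normal to $\M_0$ at $\fs$. The best fit in $\M_0$ to a point of $\M^\perp$ is $\fs$, and any other alternative has a better fit, by a margin that reflects its distance to $\M^\perp$. If $\M_0$ is a polytope of Gaussian means, then $\M^\perp$ is its normal cone. Condition (4) defines the number of degrees of freedom.

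The next assumption is used only to avoid averaging over the sample size.

\begin{asptb}
We have $\fs\le Gf$ for all $f\in\M_1$. For $0<\delta\le\eps\le\eps_0$, the set $\Sigma(\eps,\delta)=\{f\in\M^\perp:|\sqrt{D(f)}-\eps|\le\delta\}$ satisfies
$$
K^{-1}(\eps/\delta)^{d-1}\le N(\Sigma(\eps,\delta),\delta)\le K(\eps/\delta)^{d-1}.
$$
\end{asptb}

We can now state the main theorem. The notation $a\asymp b$ means that $a/b$ is bounded above and below by positive constants.

\begin{thm}\label{thm:wilks}
Under Assumption A, there are an integer $A\ge2$ and a constant $c_0>0$ such that, uniformly in $n$ and $1\le x\le c_0n$,
\begin{align}
\Ps\Big[\max_{n\le k\le An}\Lambda_k\ge x\Big]&\asymp x^{d/2}e^{-x},\label{eq:max}\\
\frac1n\sum_{k=n}^{An}\Ps[\Lambda_k\ge x]&\asymp\PP[\chi_d^2\ge2x].\label{eq:avg}
\end{align}
If Assumption B also holds, then in the same range
\begin{equation}\label{eq:fixed}
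\Ps[\Lambda_n\ge x]\asymp\PP[\chi_d^2\ge2x].
\end{equation}
All constants depend only on $K$, $d$ and $\eps_0$.
\end{thm}

Letting $n\to\infty$ in \eqref{eq:avg} at continuity points gives the following.

\begin{cor}
If Assumption A holds and $\Lambda_n$ converges in law to $\Lambda$, then $\PP[\Lambda\ge x]\asymp\PP[\chi_d^2\ge2x]$ for $x\ge1$.
\end{cor}

The pathwise counterpart needs neither Assumption B nor a limit law.

\begin{thm}\label{thm:test}
Suppose that Assumption A holds, and let $\varphi\ge1$ be nondecreasing. Then
$$
\Ps[\Lambda_n\ge\varphi(n)\text{ infinitely often}]=
\begin{cases}0&\text{if }I_d(\varphi)<\infty,\\1&\text{if }I_d(\varphi)=\infty.\end{cases}
$$
In particular,
$$
\limsup_{n\to\infty}\frac{\Lambda_n-\log\log n}{\log\log\log n}=1+\frac d2\qquad\Ps\text{-a.s.}
$$
\end{thm}

Theorems \ref{thm:wilks} and \ref{thm:test} are proved in Appendices \ref{app:wilks} and \ref{app:test}.

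\begin{example}[Jumps and cusps]
Let $\M_0=\{\fs\}$ and $\M_1=\{f_\theta:\theta\in\Theta\}$, where $\Theta$ is a compact box, and let $\rho(\theta,\theta')=\max_i|\theta_i-\theta_i'|^{H_i}$ with $0<H_i\le1$. Suppose that condition (1) holds and that
$$
h(f_\theta,f_{\theta'})\ge c\rho(\theta,\theta'),\qquad
\Big\|\sup_{\theta':\rho(\theta,\theta')\le\delta}|\sqrt{f_{\theta'}}-\sqrt{f_\theta}|\Big\|_G\le C\delta.
$$
Then Assumption A holds with $d=\sum_i1/H_i$. A regular parameter has $H=1$, and the location of a jump has $H=1/2$. Thus the uniform laws on $[0,\theta]$, $1/2\le\theta\le1=\theta^\star$, have $d=2$; here $2\Lambda_n$ is exactly $\chi_2^2$.

For a fractional example, take $f_\theta(z)\propto\exp(-|z-\theta|^\gamma)$ with $0<\gamma<1/2$, $|\theta|\le1$ and $\theta^\star=0$. Moving $\theta$ by at most $t$ changes $\log f_\theta(z)$ by at most $C\min(t^\gamma,t|z-\theta|^{\gamma-1})$. Moving it by exactly $t$ changes $\log f_\theta(z)$ by at least $ct^\gamma$ when $|z-\theta|\le t/4$. Hence $H=\gamma+1/2$. Moreover, for small $\theta>0$,
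$$
\frac{d}{d\theta}D(f_\theta)=\gamma\int_0^\infty z^{\gamma-1}\{f_0(z-\theta)-f_0(z+\theta)\}\,dz\asymp\theta^{2\gamma}.
$$
So $\Sigma(\eps,\delta)$ corresponds to two intervals of length of order $\delta\eps^{1/H-1}$, which gives Assumption B. Therefore \eqref{eq:fixed} holds with $d=2/(2\gamma+1)$.
\end{example}

\begin{example}[Averaging is needed in general]
Let $f_\theta$ be the $N(\theta,1)$ density, with $\theta$ in the middle-thirds Cantor set, and let $\M_0=\{f_0\}$. Assumption A holds with $d=\log2/\log3$. Suppose that $t=\sqrt{2x/n}$ equals $3^{-j}/2$, the midpoint of a gap. Then $\Lambda_n\ge x$ requires the sample mean to be at least $\min_{\theta>0}(t^2+\theta^2)/(2\theta)=25t/24$. This has probability at most $e^{-(25/24)^2x}$, so \eqref{eq:fixed} fails.
\end{example}

\begin{rem}
Conditions of the type (1) and (2) cannot be omitted. For uniform laws on $[0,\theta]$ with $\theta\ge\theta^\star$, the statistic vanishes identically. For Gaussian mixtures with unbounded means, it diverges \cite{Har}. Models of the latter kind lie outside Theorem \ref{thm:wilks}, and are covered here only through the sieves of Corollary \ref{cor:upper}.
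\end{rem}

\section{Strongly consistent order estimation}\label{sec:order}

\subsection{Exact minimal penalties}

Let $\M_1\subset\M_2\subset\cdots$ now be a sequence of models. Suppose that $\fs$ belongs to $\M_\qs$ and, if $\qs>1$, lies outside the Hellinger closure of $\M_{\qs-1}$. We estimate $\qs$ by
$$
\hat q_n=\argmax_{q\ge1}\Big\{\sup_{f\in\M_q}\ell_n(f)-\pen(n,q)\Big\},
$$
with no upper bound on $q$. Corollary \ref{cor:upper} suggests a penalty in which the complexity of the models is separated from the sample size.

\begin{thm}\label{thm:order}
Suppose that each $\M_q$, $q\ge\qs$, satisfies \eqref{eq:ent} with constants $K(q)\ge1$ and $\eta(q)\ge q$. Let
$$
\pen(n,q)=q\,\omega(n)+v(q),
$$
where $\omega\ge1$ and $v$ are nondecreasing, $\omega(n)=o(n)$, and $v(q)/\{\eta(q)\log(eK(q))\}\to\infty$.
\begin{enumerate}
\item If $\liminf\omega(n)/\log\log n>1$, then $\hat q_n\to\qs$ $\Ps$-a.s.
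\item Suppose that the pair $\M_\qs\subset\M_{\qs+1}$ satisfies Assumption A. If $I_d(\omega)<\infty$, then $\hat q_n\to\qs$ $\Ps$-a.s. Otherwise $\hat q_n\ne\qs$ infinitely often $\Ps$-a.s.
\end{enumerate}
\end{thm}

The proof is given in Appendix \ref{app:order}. In the setting of \cite[Corollary 3.2]{GvH}, the constant $K$ depends on $\fs$ but not on $q$. Part (1) then shows that
$$
\pen(n,q)=c\,q\log\log n+\eta(q)\log q
$$
is strongly consistent for every $c>1$ and every $\fs$. This applies, for example, to smooth location mixtures with a bounded parameter set \cite{GvH2}. Part (2) shows that $c=1$ fails whenever Assumption A holds. The critical constant is therefore known in advance.

\subsection{Histogram order estimation}

We finally treat a problem in which the smaller model is itself nonregular, and the larger one has an unidentified parameter. Fix $b>1$ and $0<\lambda<1/2$. Let $\M_q$ be the set of Lebesgue densities on $[0,1)$ with values in $[1/b,b]$ that are constant on each cell of a partition into at most $q$ half-open intervals of length at least $\lambda/q$. The partition is unknown. The Donsker condition of \cite[Theorem 2.6]{GvH} fails as soon as $\fs$ has a jump.

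\begin{prop}\label{prop:hist}
Suppose that $\fs$ takes values in $(1/b,b)$ and has exactly $\qs$ maximal intervals of constancy, each longer than $\lambda/\qs$. Then $\M_\qs\subset\M_{\qs+1}$ satisfies Assumptions A and B with $d=3$. For nondecreasing $1\le\omega(n)=o(n)$, the penalty $q\,\omega(n)+q^2$ is strongly consistent if and only if
$$
\sum_{n\ge1}\frac{\omega(n)^{3/2}e^{-\omega(n)}}{n}<\infty.
$$
\end{prop}

An additional bin thus has two parameters but three degrees of freedom. This agrees with the Gaussian approximation for maximally selected statistics in \cite{MS}. The choice $\omega(n)=\log\log n+c\log\log\log n$, for large $n$, is strongly consistent exactly when $c>5/2$. The proposition is proved in Appendix \ref{app:hist}.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We use one result from empirical process theory \cite[Theorem 2.14.2]{vdVW}. If a countable class $\mathcal{F}$ has envelope $\Psi$ and is covered by $N(t)$ brackets of $L^2(\PP)$-width $t$, then for a universal constant $C$
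\begin{equation}\label{eq:maxineq}
\EE\sup_{\psi\in\mathcal{F}}\Big|\sum_{i=1}^n\{\psi(X_i)-\EE\psi\}\Big|
\le C\sqrt n\int_0^{(\EE\Psi^2)^{1/2}}\sqrt{1+\log N(t)}\,dt.
\end{equation}

The following lemma replaces a small class by a single density. Normalizing its upper bracket would cost order $n\delta$ in log-likelihood, which is too much. We use the bracket only where it is large, at a cost of order $n\delta^2$.

\begin{lem}\label{lem:cell}
Let $\G$ be a countable class of densities and $f$ a density. Suppose that $|\sqrt g-\sqrt f|\le V$ for all $g\in\G$, where $\|V\|\le\delta$. Then there is a density $m$, positive wherever some $g\in\G$ is positive, such that
$$
\frac{f}{1+3\delta^2}\le m\le(\sqrt f+V)^2,\qquad h(m,f)\le2\delta,
$$
and $R_n=\max_{0\le k\le n}\sup_{g\in\G}\{\ell_k(g)-\ell_k(m)\}$ satisfies, for all $p>0$ and $n\ge1$,
$$
\log\EE_me^{pR_n}\le C_p(1+n\delta^2+\sqrt n\,J),\qquad
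J=\int_0^\delta\sqrt{1+\log\Nb(\G,t)}\,dt.
$$
Here $C_p$ depends only on $p$.
\end{lem}

\begin{proof}
Let $u=\sqrt f+V\mathbf{1}_{\{V>\sqrt f\}}$, $Z=\|u\|^2$ and $m=u^2/Z$. As $f\le u^2\le f+3V^2$, we have $1\le Z\le1+3\delta^2$. Also $h(m,f)\le(\|u\|-1)+\|u-\sqrt f\|\le2\delta$.

Every $g\in\G$ satisfies $\sqrt g\le2u$ and $|\sqrt g-u|\le2V$. On $\{u>0\}$ put $\psi_g=\sqrt g/u-1$ and $\Psi=\min(1,2V/u)$. Then $|\psi_g|\le\Psi$ and $\EE_m\Psi^2\le4\delta^2$. By Cauchy--Schwarz, $\EE_m\psi_g\le Z^{-1/2}-1\le0$. Hence
$$
\log(g/m)=\log Z+2\log(1+\psi_g)\le3\delta^2+2(\psi_g-\EE_m\psi_g),
$$
and so
$$
R_n\le3n\delta^2+2\max_{k\le n}T_k,\qquad
T_k=\sup_{g\in\G}\Big|\sum_{i=1}^k\{\psi_g(X_i)-\EE_m\psi_g\}\Big|.
$$
A bracket of width $t$ for $\sqrt g$ gives one of $L^2(\PP_m)$-width at most $t$ for $\psi_g$. Thus $\EE_mT_n\le C\sqrt nJ$ by \eqref{eq:maxineq}.

We conclude by Yurinskii's martingale argument \cite{Yur}. Deleting the $i$th summand changes $T_n$ by at most $\Psi(X_i)+\EE_m\Psi$. The increments of the Doob martingale of $T_n$ are therefore bounded by $\Psi(X_i)+3\EE_m\Psi\le4$, and have conditional variance at most $64\delta^2$. It follows that $\EE_me^{2p(T_n-\EE_mT_n)}\le e^{C_pn\delta^2}$. Finally $e^{pT_k}$ is a submartingale, so $\EE_m\max_{k\le n}e^{2pT_k}\le4\EE_me^{2pT_n}$.
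\end{proof}

\begin{lem}\label{lem:cross}
In the setting of Lemma \ref{lem:cell}, let $R=R_{2n}$ and $x\ge0$. Let $\tau$ be the first $k\ge n$ at which $\ell_k(\fs)>-\infty$ and $L_k(\G)\ge x$. For every $\theta\ge0$,
\begin{equation}\label{eq:theta}
\Ps[\tau\le2n]\le e^{-\theta x}\,\EE_m\big[e^{\theta R+(\theta-1)S_\tau(m)};\tau\le2n\big].
\end{equation}
In particular,
\begin{equation}\label{eq:cross}
\Ps[\tau\le2n]\le\min\{e^{-x},e^{-nh(m,\fs)^2/4}\}\,\EE_me^{2R}.
\end{equation}
\end{lem}

\begin{proof}
On $\{\tau=k\}$ the density $m$ is positive at $X_1,\dots,X_k$, so $\Ps[\tau=k]=\EE_m[e^{-S_k(m)};\tau=k]$. As $S_\tau(m)+R-x\ge0$ on $\{\tau\le2n\}$, we obtain \eqref{eq:theta}. The choice $\theta=1$ gives the first bound in \eqref{eq:cross}.

For the second, write $h=h(m,\fs)$. By H\"older's inequality,
$$
\EE_m(\fs/m)^{2/3}\le\Big(\int\sqrt{m\fs}\,d\mu\Big)^{2/3}\le e^{-h^2/3}.
$$
So $\exp(-\frac23S_k(m)+kh^2/3)$ is a supermartingale, and $\EE_m[e^{-2S_\tau(m)/3};\tau\le2n]\le e^{-nh^2/3}$. Now take $\theta=1/2$ and apply H\"older's inequality with exponents $4$ and $4/3$.
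\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For $j\ge0$ define
$$
\eps_j=2^{j+3}\sqrt{x/n},\qquad b_j=j+\log(ey),\qquad\delta_j=\sqrt{\eta/(nb_j)}\le\sqrt{x/n}.
$$
Shell $0$ is $\{f\in\M:h(f,\fs)\le\eps_0\}$, and shell $j\ge1$ is $\{f\in\M:\eps_{j-1}<h(f,\fs)\le\eps_j\}$. By \eqref{eq:ent}, shell $j$ splits into at most $(K\eps_j/\delta_j)^\eta=(4^{j+3}yb_j)^{\eta/2}$ cells, each contained in a bracket of width $\delta_j$.

Apply Lemma \ref{lem:cell} to each cell, with $f$ any of its elements and $V$ the difference of the two ends of the bracket. As $\log(K\eps_j/\delta_j)\le Cb_j$, the bound \eqref{eq:ent} gives $J\le C\delta_j\sqrt{\eta b_j}=C\eta/\sqrt n$. Hence $\EE_me^{2R}\le e^{C\eta}$. For $j\ge1$ we also have $h(m,\fs)\ge\eps_{j-1}-2\delta_j\ge2^{j+1}\sqrt{x/n}$. By \eqref{eq:cross}, the probability in the theorem is at most
$$
e^{C\eta}\sum_{j\ge0}(4^{j+3}yb_j)^{\eta/2}e^{-4^jx}
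\le e^{C\eta}(64yb_0)^{\eta/2}e^{-x}\sum_{j\ge0}\big(8^{j/2}e^{1-4^j}\big)^\eta,
$$
where we used $b_j\le2^jb_0$ and $x\ge\eta$. The last sum is at most $2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:upper}]
Choose $\gamma>0$ with $a=(1-\gamma)(1+\kappa)>1$. Since $\log(ey)\le y$ and $(\gamma x/\eta)^\eta\le e^{\gamma x}$, the bound of Theorem \ref{thm:upper} is at most $(CK^2/\gamma)^\eta e^{-(1-\gamma)x}$. Apply it to $\M_q^{2^{j+1}}$ with $n=2^j$ and
$$
x=(1+\kappa)\log\log2^j+C_\kappa\eta(q)\log(eK(2^{j+1},q)).
$$
For $C_\kappa$ large, the result is at most $(j\log2)^{-a}e^{-q}$. This is summable over $j\ge2$ and $q$, and the Borel--Cantelli lemma applies.
\end{proof}

\section{Proof of Theorem \ref{thm:wilks}}\label{app:wilks}

Assumption A is in force, and $c,C$ denote positive constants depending only on $K,d,\eps_0$. It suffices to treat $x_0\le x\le c_0n$ with $x_0$ large and $c_0$ small. Indeed, for $1\le x\le x_0$ the upper bounds are trivial, and the lower bounds follow from those at $x_0$ after decreasing $c_0$.

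\subsection{Preliminary estimates}

Iterating A(2) gives a constant $\eta$ such that a $\delta$-separated subset of $B(f,\eps)$ has at most $C(\eps/\delta)^\eta$ points, for $\delta\le\eps$. The envelopes in A(2) then give $\Nb(B(f,\eps),\delta)\le C(\eps/\delta)^\eta$. Summing over dyadic shells, we also find that for any $n^{-1/2}$-separated $Q\subset\M_1$ and any $f\in\M_1$,
\begin{equation}\label{eq:pack}
\sum_{g\in Q}e^{-\sqrt n\,h(f,g)}\le C.
\end{equation}
Markov's inequality for the square root of the likelihood ratio gives $\PP_f[\ell_k(g)\ge\ell_k(f)]\le e^{-kh(f,g)^2/2}$. So if $P\subset\M_1$ is $\rho n^{-1/2}$-separated with $\rho\ge1$, then for $f\in P$ and $k\ge n/3$,
\begin{equation}\label{eq:decode}
\PP_f[f\text{ is not the unique maximizer of }\ell_k\text{ over }P]\le Ce^{-\rho^2/12}.
\end{equation}

Call a density $m$ \emph{dominated} if $m\le4G\fs$, and \emph{comparable} if in addition $\fs\le4K^2Gm$. Put $r(m)=\|\sqrt m-\sqrt{\fs}\|_G$. Elements $f$ of $\M_1$ are dominated and satisfy $r(f)\le Kh(f,\fs)$. Elements of $\M_0$ are comparable.

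\begin{lem}\label{lem:mom}
Let $m,m'$ be dominated, let $g,g'$ be comparable, and put $w=\log(g/\fs)$.
\begin{enumerate}
\item $\EE_m[m/\fs]\le1+9r(m)^2$ and $h(m,\fs)^2\le D(m)\le9r(m)^2$.
\item $\EE_m[w^2e^{|w|}]\le Cr(g)^2$ and $|\EE_mw-\EE_{m'}w|\le Ch(m,m')r(g)$.
\item $|D(g)-D(g')|\le Ch(g,g')\{r(g)+r(g')\}$.
\item $h(g,\fs)^2\le Cr(g)(\EE_gw^2)^{1/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\EE_m[m/\fs]-1=\int(m-\fs)^2/\fs\,d\mu$ and $(\sqrt m+\sqrt{\fs})^2\le9G\fs$. Together with Jensen's inequality and the standard bound $h^2\le D$, this gives (1).

Next, $e^{|w|}\le CG$ and $w^2\fs\le CG(\sqrt g-\sqrt{\fs})^2$. These give the first bound in (2). The second follows by Cauchy--Schwarz, on factoring $m-m'$ as a difference of squares.

Relative entropy is nonnegative, so $D(g')\ge\EE_{g'}w$. Thus $D(g)-D(g')\le\EE_gw-\EE_{g'}w$, and (3) follows from (2) by symmetry. Finally $|\sqrt g-\sqrt{\fs}|\le C|w|\sqrt{Gg}$. Multiplying by $|\sqrt g-\sqrt{\fs}|$ and using Cauchy--Schwarz gives (4).
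\end{proof}

\begin{lem}\label{lem:walk}
Let $m$ be dominated, and write $h=h(m,\fs)>0$, $r=r(m)$ and $S_k=S_k(m)$. For $y\ge1$,
\begin{align*}
\PP_m[S_k\le y]&\le e^{(y-kh^2)/2},&
\PP_m[\textstyle\max_{j\le k}S_j\ge y]&\le e^{9kr^2-y},\\
\PP_m[\textstyle\inf_jS_j\le-y]&\le e^{-y},&
\PP_m[S_1>y]&\le Cr^2e^{-y}.
\end{align*}
From any stopping time at which the walk lies in a given unit interval, its conditional expected number of visits to that interval is at most $C/h^2$.
\end{lem}

\begin{proof}
We have $\EE_me^{-S_1/2}\le e^{-h^2/2}$, $\EE_me^{S_1}\le e^{9r^2}$ and $\EE_me^{-S_1}\le1$. The first three bounds follow by Markov's inequality and the maximal inequality for nonnegative supermartingales. For the fourth, note that $m\le Ce^{-y}(m-\fs)^2/\fs$ on $\{m>e^y\fs\}$. By the strong Markov property, the expected number of visits is at most $\sum_{k\ge0}\PP_m[S_k\le1]\le C/h^2$.
\end{proof}

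The next lemma shows that $\M_0$ gains little when the data come from $\M^\perp$.

\begin{lem}\label{lem:null}
For $f\in\M^\perp$, integers $n,A\ge1$ and $\beta>0$,
$$
\PP_f\Big[\max_{n\le k\le An}L_k(\M_0)>\beta\Big]\le C\sqrt{A/\beta}.
$$
\end{lem}

\begin{proof}
If $g,g'\in\M_0$ and $|\sqrt g-\sqrt{g'}|\le V$, then $|\log(g/g')|\le2V\sqrt{G/\fs}$. The last function has $L^2(\PP_f)$-norm at most $2\|V\|_G$. So the class $\{\log(g/\fs):g\in\M_0\cap B(\fs,s)\}$ has an envelope of norm at most $Cs$, and is covered by $C(s/t)^\eta$ brackets of width $t\le s$. By \eqref{eq:maxineq} and Doob's inequality,
$$
\PP_f\Big[\max_{k\le An}\sup_{g\in\M_0\cap B(\fs,s)}|S_k(g)-\EE_fS_k(g)|\ge y\Big]\le\frac{Cs\sqrt{An}}{y}.
$$
By \eqref{eq:n1}, $\EE_fS_k(g)\le-nh(g,\fs)^2/K$ for $k\ge n$. If $S_k(g)>\beta$, the event in the display therefore occurs with $s=2^j\sqrt{\beta/n}$ and $y=4^{j-1}\beta/K$ for some $j\ge0$. It remains to sum over $j$.
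\end{proof}

\subsection{Upper bounds}\label{sec:ub}

We prove the upper bounds in \eqref{eq:max} and \eqref{eq:avg} for $A=2$. The case of any fixed $A$ follows by covering $[n,An]$ with dyadic intervals.

Put $\delta=n^{-1/2}$, and let $Q$ be a maximal $\delta$-separated subset of $\M_1$. Then $\{\Lambda_k\ge x\}$ is the union over $f\in Q$ of the events
$$
H_k(f)=\{L_k(B(f,\delta))\ge x+L_k(\M_0)\}.
$$
Let $H(f)=\bigcup_{k=n}^{2n}H_k(f)$. Apply Lemma \ref{lem:cell} to $B(f,\delta)$ with the envelope $V$ of A(2), which we may truncate at $\sqrt{G\fs}$. We obtain a dominated density $m$ such that, with $R=R_{2n}$,
\begin{equation}\label{eq:m}
\|\sqrt m-\sqrt f\|_G\le C\delta,\qquad\EE_me^{8R}\le C.
\end{equation}

\textbf{Step 1} (\emph{localization}). Fix a small constant $\kappa>0$. Call $f\in Q$ \emph{central} if
$$
\kappa\sqrt{x/n}\le h(f,\fs)\le\kappa^{-1}\sqrt{x/n}.
$$
There are at most $Cx^{\eta/2}$ points of $Q$ closer to $\fs$ than this. For each of them, Lemma \ref{lem:mom}(1) and optional stopping give $\EE_m[e^{S_\tau(m)};\tau\le2n]\le Ce^{C\kappa^2x}$, with $\tau$ as in Lemma \ref{lem:cross}. By \eqref{eq:theta} with $\theta=3/2$ and Cauchy--Schwarz, $\Ps[H(f)]\le Ce^{-3x/2+C\kappa^2x}$.

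For the points farther away, \eqref{eq:cross} gives $\Ps[H(f)]\le Ce^{-nh(f,\fs)^2/8}$, which we sum using \eqref{eq:pack}. For $\kappa$ small enough, we conclude that
\begin{equation}\label{eq:noncentral}
\sum_{f\text{ not central}}\Ps[H(f)]\le Ce^{-5x/4}.
\end{equation}
This is negligible in all three assertions of the theorem.

\textbf{Step 2} (\emph{the gain of the smaller model}). Let $f$ be central. As $x\ge x_0$, we have $h(m,\fs)\asymp r(m)\asymp\sqrt{x/n}$. Put $s=s(f)=h(f,\M^\perp)$. Choose $g$ as in \eqref{eq:n2}, and let $t=h(g,\fs)\ge s/K$ and $w=\log(g/\fs)$. By Lemma \ref{lem:mom}(2), for a small constant $\alpha\in(0,1]$,
\begin{equation}\label{eq:gain}
\EE_me^{-\alpha w}\le1-\alpha(t^2/K-C\delta t)+C\alpha^2t^2\le e^{-2ct^2+C\delta^2}.
\end{equation}
The supermartingale inequality shows that $\alpha S_k(g)>cnt^2$ for all $k\in[n,2n]$, except with $\PP_m$-probability at most $Ce^{-cnt^2}$. Let
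$$
U=\exp\Big(R-\min_{n\le k\le2n}S_k(g)_+\Big).
$$
By Cauchy--Schwarz and \eqref{eq:m}, we obtain $\EE_mU\le Ce^{-cns^2}$.

\textbf{Step 3} (\emph{change of measure}). As $L_k(\M_0)\ge S_k(g)_+$, we have $e^{-S_k(m)}\le e^{-x}U$ on $H_k(f)$ for $k\in[n,2n]$. Changing measure at the first such $k$ gives
\begin{equation}\label{eq:c1}
\Ps[H(f)]\le e^{-x}\EE_mU\le Ce^{-x}e^{-cns^2}.
\end{equation}
For $z\in\mathbb{Z}$, let $O_z$ count the $k\in[n,2n]$ for which $H_k(f)$ occurs and $S_k(m)-x\in[z,z+1)$. If $O_z\ge1$, then $e^{-z}\le eU$. Lemma \ref{lem:walk}, applied at the first time counted, gives $\EE_mO_z\le C(n/x)\PP_m[e^{-z}\le eU]$. Therefore
\begin{equation}\label{eq:c2}
\sum_{k=n}^{2n}\Ps[H_k(f)]\le\sum_ze^{-x-z}\EE_mO_z\le\frac{Cn}{x}e^{-x}\EE_mU\le\frac{Cn}{x}e^{-x}e^{-cns^2}.
\end{equation}

\textbf{Step 4} (\emph{counting}). Let $Q'$ be a maximal $\delta$-separated subset of $\M^\perp\cap B(\fs,3\kappa^{-1}\sqrt{x/n})$. By A(4), $|Q'|\le Cx^{d/2}$. Since $\fs\in\M^\perp$, each central $f$ admits $f'\in Q'$ with $h(f,f')\le s(f)+2\delta$. By \eqref{eq:pack},
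$$
\sum_{f\text{ central}}e^{-cns(f)^2}\le C\sum_{f'\in Q'}\sum_{f\in Q}e^{-\sqrt n\,h(f,f')}\le Cx^{d/2}.
$$
Together with \eqref{eq:noncentral}, \eqref{eq:c1} and \eqref{eq:c2}, this proves both upper bounds.

\subsection{Lower bounds}\label{sec:lb}

Let $\eps=(3K)^{-1}\sqrt{x/n}$ and $\gamma=(2K^2)^{-1/d}$, and let $A$ be the least even integer with $A\ge72K^2/\gamma^2$. We will choose large constants $\rho$ and $\beta$, and then $x_0$.

Let $P$ be a maximal $\rho n^{-1/2}$-separated subset of
$$
\{f\in\M^\perp:\gamma\eps<h(f,\fs)\le\eps\}.
$$
By A(4) and the choice of $\gamma$, removing the inner ball at most halves the lower bound on the covering number. Hence $|P|\asymp x^{d/2}$, with constants depending on $\rho$. Each $f\in P$ satisfies
\begin{equation}\label{eq:scale}
9r(f)^2\le x/n,\qquad(An/2)\,h(f,\fs)^2\ge4x.
\end{equation}

For $n\le k\le An$, let $F_k(f)$ be the event that $f$ is the unique maximizer of $\ell_n$ over $P$ and
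$$
x+\beta\le S_k(f)\le x+4\beta,\qquad L_k(\M_0)\le\beta.
$$
This event depends only on $X_1,\dots,X_k$, and implies $\Lambda_k\ge x$. The events $F(f)=\bigcup_kF_k(f)$, $f\in P$, are disjoint.

We claim that, with $\PP_f$-probability at least $1/2$, the event $F_k(f)$ occurs for at least $n/x$ values of $k$. Write $S_k=S_k(f)$, and let $\tau$ be the first time at which $S_k\ge x+2\beta$. For $x\ge2\beta$, Lemma \ref{lem:walk} and \eqref{eq:scale} give
$$
\PP_f[\tau\le n]\le e^{-2\beta},\qquad\PP_f[\tau>An/2]\le e^{-x},
$$
$$
\PP_f\Big[\max_{j\le n/x}|S_{\tau+j}-S_\tau|>\beta\Big]\le Ce^{-\beta}.
$$
To bound the overshoot, decompose according to the interval $[x+2\beta-z-1,x+2\beta-z)$ from which the walk jumps. The same lemma yields
$$
\PP_f[S_\tau>x+3\beta]\le\sum_{z\ge0}\frac{C}{h(f,\fs)^2}\,\PP_f[S_1>\beta+z]\le Ce^{-\beta}.
$$
By \eqref{eq:decode} and Lemma \ref{lem:null}, the remaining requirements hold for all $k\in[n,An]$, except with probability $Ce^{-\rho^2/12}+C\sqrt{A/\beta}$. Outside all these exceptional events, $F_k(f)$ occurs for $\tau\le k\le\tau+n/x$. The claim follows for $\rho$ and $\beta$ large.

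Changing measure at time $k$, and then at the first $k$ for which $F_k(f)$ occurs, we obtain
$$
\sum_{k=n}^{An}\Ps[F_k(f)]\ge\frac{n}{2x}e^{-x-4\beta},\qquad\Ps[F(f)]\ge\frac12e^{-x-4\beta}.
$$
Summing over $f\in P$ proves the lower bounds in \eqref{eq:max} and \eqref{eq:avg}.

For later use, put $F=\bigcup_{f\in P}F(f)$. The same change of measure shows that, for every event $F'$ depending only on $X_1,\dots,X_n$,
\begin{equation}\label{eq:F}
\Ps[F]\asymp x^{d/2}e^{-x},\qquad\Ps[F\cap F']\le Cx^{d/2}e^{-x}\max_{f\in P}\PP_f[F'].
\end{equation}

\subsection{Fixed sample size}

Suppose now that Assumption B holds. Then all elements of $\M_1$, and the densities $m$ of section \ref{sec:ub}, are comparable. Split $X_1,\dots,X_n$ into two blocks of length at least $n/3$. A superscript $i=1,2$ denotes a statistic computed from block $i$.

Let $m$ be any comparable density with $h(m,\fs)\asymp r(m)\asymp\sqrt{x/n}$, and let $w=\log(m/\fs)$. By Lemma \ref{lem:mom}, $\EE_m[w^2e^{|w|}]\le Cx/n$, and the variance of $w$ is of order $x/n$ when $c_0$ is small. Hence $T^i=|S^i(m)-\EE_mS^i(m)|/\sqrt x$ satisfies $\EE_me^{T^i}\le C$. Moreover, the error in the Berry--Esseen theorem for $S^i(m)$ or $S_n(m)$ is at most $C/\sqrt x$. Condition on one block and apply that theorem to the other. For every interval $I$ of length $|I|\ge1$ and every event $W$ determined by a single block, we get
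\begin{equation}\label{eq:split}
\PP_m[S_n(m)\in I,\,W]\le C|I|x^{-1/2}\,\PP_m[W].
\end{equation}

\textbf{Upper bound.} Let $f$ be central, with $m,g,s,\alpha$ as in section \ref{sec:ub}, and put $a=a(f)=|nD(f)-x|/\sqrt x$. By Lemma \ref{lem:mom}(3), $n|D(m)-D(f)|\le C\sqrt x$. For $z\in\mathbb{Z}$, let $p_z$ be the $\PP_m$-probability that $H_n(f)$ occurs and $S_n(m)-x\in[z,z+1)$. On this event,
$$
\sum_iR^i\ge-z-1,\qquad\sum_i\{R^i-S^i(g)\}\ge-z-1,\qquad\sum_iT^i\ge a-|z|-C.
$$
In each sum, one of the two terms is at least half the right-hand side. By \eqref{eq:m} and \eqref{eq:gain}, we have $\EE_me^{8R^i}\le C$ and $\EE_me^{\alpha(R^i-S^i(g))/2}\le Ce^{-cns^2}$. So Markov's inequality and \eqref{eq:split} give
$$
\sqrt x\,p_z\le C\min\big\{e^{4z},\,e^{|z|/2-cns^2},\,e^{(|z|-a)/2}\big\}
\le C\min\big\{e^{4z},\,e^{|z|/2-c(ns^2+a)}\big\}.
$$
Use the second term for $z\ge0$, and the geometric mean of the two terms for $z<0$. Then
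$$
\Ps[H_n(f)]\le\sum_ze^{-x-z}p_z\le Cx^{-1/2}e^{-x}e^{-c(ns^2+a)}.
$$

Let $f'\in Q'$ be the point assigned to $f$ in Step 4. Lemma \ref{lem:mom}(3) gives $a(f)\ge a(f')-C\sqrt n\,h(f,f')$, and clearly $a(f')\ge|\sqrt{nD(f')}-\sqrt x|$. By Assumption B and A(2), at most $Cj^{d-1}$ points of $Q'$ lie in $\Sigma(j\delta,\delta)$. Using \eqref{eq:pack} as before,
$$
\sum_{f\text{ central}}e^{-c(ns(f)^2+a(f))}\le C\sum_{f'\in Q'}e^{-ca(f')}
\le C\sum_{j\ge1}j^{d-1}e^{-c|j-\sqrt x|}\le Cx^{(d-1)/2}.
$$
With \eqref{eq:noncentral}, this proves the upper bound in \eqref{eq:fixed}.

\textbf{Lower bound.} Let $P$ be a maximal $\rho n^{-1/2}$-separated subset of $\Sigma(\sqrt{x/n},n^{-1/2})$. By Assumption B and A(2), $|P|\ge c\rho^{-\eta}x^{(d-1)/2}$. Each $f\in P$ has $|nD(f)-x|\le3\sqrt x$ and $h(f,\fs)\asymp r(f)\asymp\sqrt{x/n}$. Let $I=[x+\beta,x+\beta+l]$, where $\beta+l\le\sqrt x$. By the Berry--Esseen theorem,
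$$
\PP_f[S_n(f)\in I]\ge(cl-C)/\sqrt x,
$$
with constants independent of $\beta$ and $\rho$. Fix $l\ge1$ such that $cl-C\ge2$.

Call block $i$ bad if $L^i(\M_0)>\beta/2$, or if $f$ is not the unique maximizer of $\ell^i$ over $P$. By \eqref{eq:decode}, Lemma \ref{lem:null} and \eqref{eq:split}, we can fix $\beta$ and $\rho$ so large that
$$
\PP_f[S_n(f)\in I,\text{ some block is bad}]\le1/\sqrt x.
$$
Then take $x_0\ge(\beta+l)^2$. If $S_n(f)\in I$ and neither block is bad, then $\Lambda_n\ge x$ and $f$ is the unique maximizer of $\ell_n$ over $P$. These events are therefore disjoint for different $f$, and each has $\Ps$-probability at least $e^{-x-\beta-l}/\sqrt x$. Summing over $P$ completes the proof of Theorem \ref{thm:wilks}.\qed

\section{Proof of Theorem \ref{thm:test}}\label{app:test}

\textbf{Convergent case.} Here $\varphi(n)\to\infty$. Replacing $\varphi$ by $\min(\varphi,2\log\log n)$ for large $n$ preserves convergence. By \eqref{eq:max} and Cauchy condensation, the probabilities
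$$
\Ps\Big[\max_{A^j\le k\le A^{j+1}}\Lambda_k\ge\varphi(A^j)\Big]
$$
are summable, and the Borel--Cantelli lemma applies.

\textbf{Divergent case.} We may replace $\varphi$ by $\tilde\varphi=\max(\varphi,\frac12\log\log n)$. Indeed, if the two differ infinitely often, then $I_d(\tilde\varphi)\ge e^{-\tilde\varphi(n)}\log n=\sqrt{\log n}$ for infinitely many $n$, so divergence is preserved.

Put $x_j=\varphi(A^{j+1})$ and $p_j=x_j^{d/2}e^{-x_j}$. Then $\sum p_j=\infty$, while the terms with $x_j>2\log j$ have finite sum. So there is a set $\mathcal{J}$ of large integers, all congruent modulo $3$, such that
$$
\sum_{j\in\mathcal{J}}p_j=\infty,\qquad\tfrac12\log j\le x_j\le2\log j\quad(j\in\mathcal{J}).
$$
Let $F_j$ and $P_j$ be the event $F$ and the set $P$ of section \ref{sec:lb}, for $n=A^j$ and $x=x_j$. On $F_j$ we have $\Lambda_k\ge\varphi(k)$ for some $k\in[A^j,A^{j+1}]$.

Let $i<j$ belong to $\mathcal{J}$, and let $f\in P_j$. The event $F_i$ depends on the first $A^{i+1}$ observations. By Lemma \ref{lem:mom}(1) and \eqref{eq:scale}, their likelihood ratio under $f$ has $\Ps$-variance at most $e^{u_{ij}}-1$, where $u_{ij}=x_jA^{i+1-j}$. By Cauchy--Schwarz,
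$$
\PP_f[F_i]\le Cp_i+C\{p_i(e^{u_{ij}}-1)\}^{1/2}.
$$
We claim that the last term has bounded sum over $i$, uniformly in $j$. The indices with $u_{ij}\le1$ contribute at most a geometric series. The others satisfy $j-i\le1+\log x_j$, so $x_i\ge x_j/6$ and $p_i\le Ce^{-x_j/7}$. As $u_{ij}\le x_j/A^2\le x_j/64$, they contribute at most $C(1+\log x_j)e^{-x_j/16}$. This proves the claim.

By \eqref{eq:F}, with all indices in $\mathcal{J}$,
$$
\sum_{i<j\le M}\Ps[F_i\cap F_j]\le C\Big(\sum_{j\le M}p_j\Big)^2+C\sum_{j\le M}p_j.
$$
Since $\sum\Ps[F_j]=\infty$, the lemma of Kochen and Stone \cite{KS} gives
$$
\Ps[F_j\text{ infinitely often}]\ge\limsup_{M\to\infty}
\frac{(\sum_{j\le M}\Ps[F_j])^2}{\sum_{i,j\le M}\Ps[F_i\cap F_j]}>0.
$$
The event that $\Lambda_n\ge\varphi(n)$ infinitely often is invariant under finite permutations of the observations. It has probability one by the Hewitt--Savage law.

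The last assertion follows on taking $\varphi(n)=\log\log n+c\log\log\log n$ for large $n$, since then $I_d(\varphi)<\infty$ exactly when $c>1+d/2$.\qed

\section{Proof of Theorem \ref{thm:order}}\label{app:order}

We first exclude underestimation. Suppose that $\qs>1$, and let $t=h(\fs,\M_{\qs-1})>0$. Cover $\M_{\qs-1}$ by finitely many brackets $(l,u)$ of width $t^2/4$, each meeting the class. Then $\int u\sqrt{\fs}\,d\mu\le1-t^2/4$, and every $f$ in the bracket satisfies $\log(f/\fs)\le2(u/\sqrt{\fs}-1)$. By the law of large numbers, $\limsup L_n(\M_{\qs-1})/n\le-t^2/2$ a.s. As $L_n(\M_\qs)\ge0$ and $\omega(n)=o(n)$, the order $\qs$ is eventually preferred to every smaller order.

Next, fix $\kappa>0$. By Corollary \ref{cor:upper} and the growth of $v$, there is a constant $C$ such that a.s., for all large $n$ and all $q>\qs$,
\begin{equation}\label{eq:over}
L_n(\M_q)-L_n(\M_\qs)-v(q)+v(\qs)\le(1+\kappa)\log\log n+C.
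\end{equation}
In case (1), the right-hand side is eventually smaller than $\omega(n)\le(q-\qs)\omega(n)$ if $\kappa$ is small. This proves (1).

If $I_d(\omega)<\infty$, then $e^{-\omega(n)}\log n\le I_d(\omega)$, so $\omega(n)\ge\log\log n-C$. Thus \eqref{eq:over} with $\kappa=1/2$ excludes all $q\ge\qs+2$. Theorem \ref{thm:test} with $\varphi=\omega+v(\qs+1)-v(\qs)$ excludes $q=\qs+1$. If $I_d(\omega)=\infty$, the same theorem applied to $\varphi+1$ shows that $\qs+1$ is strictly preferred to $\qs$ infinitely often.\qed

\section{Proof of Proposition \ref{prop:hist}}\label{app:hist}

Take $G=b^2$, and note that $h(f,g)\asymp\|f-g\|$ on all the models. Constants may depend on $b$ and $\lambda$, and from Step 3 on also on $\fs$.

\textbf{Step 1} (\emph{nearby histograms}). Let $f,g\in\M_q$ with $\|f-g\|\le\delta$, and put $\Delta=\delta\sqrt{3q/\lambda}$. On an interval of length at least $\lambda/(3q)$ where both functions are constant, $|f-g|\le\Delta$. Call a discontinuity of $f$ and one of $g$ \emph{partners} if they are less than $\lambda/(3q)$ apart. Each discontinuity has at most one partner, and only the cells between partners can be shorter than $\lambda/(3q)$ in the common partition. Writing $a_j$ for the jump of $f$ at its discontinuity $t_j$, we obtain the following.
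\begin{itemize}
\item A jump without a partner has size at most $2\Delta$, and the jumps at partners differ by at most $2\Delta$.
\item Between $t_j$ and its partner, $|f-g|$ is within $\Delta$ of $|a_j|$. Outside such intervals, $|f-g|\le\Delta$.
\item Consequently, if $|a_j|>2\Delta$, then $t_j$ has a partner in the interval $J_j=[t_j-4\delta^2/a_j^2,\,t_j+4\delta^2/a_j^2]$.
\end{itemize}
In particular, $\fs$ is outside the closure of $\M_{\qs-1}$.

\textbf{Step 2} (\emph{entropy}). Step 1 gives the envelope
$$
|f-g|\le3\Delta+\sum_{j:|a_j|>2\Delta}|a_j|\mathbf{1}_{J_j},
$$
whose norm is at most $Cq\delta$. Write $g=g(0)+\sum_ia_i'\mathbf{1}_{[t_i',1)}$. Then $|g(0)-f(0)|\le\Delta$, and each $(a_i',t_i')$ lies in one of the at most $q$ rectangles
$$
[-4\Delta,4\Delta]\times[0,1],\qquad[a_j-2\Delta,a_j+2\Delta]\times J_j\quad(|a_j|>2\Delta).
$$
Divide the range of $g(0)$ and the first side of each rectangle into $k$ equal parts, and the second side into $k^2$ equal parts. On each piece, $a'\mathbf{1}_{[t',1)}$ stays in a bracket of width $C\Delta/k$. So the ball is covered by $k(1+qk^3)^{q-1}\le(2qk)^{3q}$ brackets of width $Cq\Delta/k$. This proves A(2), and also \eqref{eq:ent} with $\eta(q)=3q$ and $K(q)=Cq^3$. Hence $v(q)=q^2$ is admissible in Theorem \ref{thm:order}.

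\textbf{Step 3} (\emph{dimension}). Let $T$ be the set of points $t$ that lie in a bin $[l,u)$ of $\fs$, at distance at least $\lambda/(\qs+1)$ from both its ends. As $\lambda<1/2$, the set $T$ contains an interval of positive length. For a small constant $a_0$, define
$$
\psi_t=\mathbf{1}_{[t,u)}-\frac{u-t}{u-l}\mathbf{1}_{[l,u)},\qquad
\M^\perp=\{\fs+a\psi_t:t\in T,\ |a|\le a_0\}.
$$
Then
$$
h(\fs+a\psi_t,\fs+a'\psi_{t'})\asymp|a-a'|+|a|\,|t-t'|^{1/2}.
$$
The upper bound is immediate, and the lower bound follows from Step 1. This gives A(4) with $d=3$.

The derivative of $D(\fs+a\psi_t)$ in $a$ is $\int\psi_t\log(1+a\psi_t/\fs)$, which is of order $a$. So $\sqrt D$ is bi-Lipschitz in $a$ on each side of $0$. It is also Lipschitz for $h$ by Lemma \ref{lem:mom}, whose proof does not use A(3). Thus $\Sigma(\eps,\delta)$ contains a point with $|a|\asymp\eps$ for every $t\in T$. As $t$ ranges over an interval of length $(\delta/\eps)^2$, the corresponding values of $a$ lie in two intervals of length $C\delta$. Therefore $N(\Sigma(\eps,\delta),\delta)\asymp(\eps/\delta)^2$, which is Assumption B.

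\textbf{Step 4} (\emph{condition} A(3)). Let $g\in\M_\qs$, and write $h=h(g,\fs)$. If $h$ is small, Step 1 shows that the discontinuities of $g$ are within $Ch^2$ of those of $\fs$. So the bounded function $\log(\fs/g)$ is constant on each bin of $\fs$ outside a set of measure $Ch^2$. As $\psi_t$ has integral zero on its bin, $|\int\psi_t\log(\fs/g)|\le Ch^2$. This bound is trivial when $h$ is not small. For $f=\fs+a\psi_t$ we obtain $\EE_f\log(\fs/g)\ge(1-Ca_0)h^2$, which is \eqref{eq:n1}.

Now let $f\in\M_{\qs+1}$ be close to $\fs$. Every discontinuity of $\fs$ has a partner, and $f$ has at most one further discontinuity $t'$, with jump $|a|\le Ch(f,\fs)$. If there is none, take $g=f$ and $a=0$. Otherwise, obtain $g$ by averaging $f$ over the union of the two bins that meet at $t'$. For $\eps_0$ small we have $g\in\M_\qs$. The function $f-g$ is bounded by $|a|$ and has integral zero on each bin of $g$. The argument just given therefore yields, with $h=h(g,\fs)$,
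$$
\EE_f\log(g/\fs)=D(g)+\int(f-g)\log(g/\fs)\ge(1-C|a|)h^2.
$$
If $a\ne0$, there is $t\in T$ with $|t-t'|\le Ch^2$, because the bins of $g$ and $\fs$ differ by $O(h^2)$. Then $\|f-g-a\psi_t\|\le Ch$. In both cases $h(f,\M^\perp)\le Ch$, which proves \eqref{eq:n2}.

Assumptions A and B are thus verified, and the assertion on penalties follows from Theorem \ref{thm:order}.\qed

\begin{thebibliography}{99}

\bibitem{BM} A. R. Brazzale and V. Mameli, Likelihood asymptotics in nonregular settings: a review with emphasis on the likelihood ratio, arXiv:2206.15178.

\bibitem{CL} N. Cesa-Bianchi and G. Lugosi, Worst-case bounds for the logarithmic loss of predictors, \emph{Machine Learning} 43 (2001), 247--264.

\bibitem{CPZ} H. Chardon, R. Pathak and N. Zhivotovskiy, Beyond modern asymptotics for log-likelihood ratios in logistic regression, arXiv:2608.02507.

\bibitem{Che} H. Chernoff, On the distribution of the likelihood ratio, \emph{Ann. Math. Statist.} 25 (1954), 573--578.

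\bibitem{DE} A. Dvoretzky and P. Erd\H{o}s, Some problems on random walk in space, \emph{Proc. Second Berkeley Symp.} (1951), 353--367.

\bibitem{EHBA} K. O. Ekvall, O. H\"ossjer, M. Bottai and J. M. P. Albin, Asymptotics for likelihood ratio tests of boundary points with singular information and unidentifiable nuisance parameters, arXiv:2605.08471.

\bibitem{FHW} J. Fan, H.-N. Hung and W.-H. Wong, Geometric understanding of likelihood ratio statistics, \emph{J. Amer. Statist. Assoc.} 95 (2000), 836--841.

\bibitem{GvH} E. Gassiat and R. van Handel, Consistent order estimation and minimal penalties, \emph{IEEE Trans. Inform. Theory} 59 (2013), 1115--1128. Numbering as in arXiv:1002.1280.

\bibitem{GvH2} E. Gassiat and R. van Handel, The local geometry of finite mixtures, \emph{Trans. Amer. Math. Soc.} 366 (2014), 1047--1072.

\bibitem{Har} J. A. Hartigan, A failure of likelihood asymptotics for normal mixtures, \emph{Proc. Berkeley Conf. in Honor of J. Neyman and J. Kiefer}, vol. II (1985), 807--810.

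\bibitem{HP} J. H\"usler and V. Piterbarg, Extremes of a certain class of Gaussian processes, \emph{Stochastic Process. Appl.} 83 (1999), 257--271.

\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii, \emph{Statistical Estimation: Asymptotic Theory}, Springer, 1981.

\bibitem{KS} S. Kochen and C. Stone, A note on the Borel--Cantelli lemma, \emph{Illinois J. Math.} 8 (1964), 248--251.

\bibitem{LS} X. Liu and Y. Shao, Asymptotics for likelihood ratio tests under loss of identifiability, \emph{Ann. Statist.} 31 (2003), 807--832.

\bibitem{MS} R. Miller and D. Siegmund, Maximally selected chi square statistics, \emph{Biometrics} 38 (1982), 1011--1016.

\bibitem{RS} H. Robbins and D. Siegmund, On the law of the iterated logarithm for maxima and minima, \emph{Proc. Sixth Berkeley Symp.}, vol. III (1972), 51--70.

\bibitem{SY} D. Siegmund and B. Yakir, Tail probabilities for the null distribution of scanning statistics, \emph{Bernoulli} 6 (2000), 191--213.

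\bibitem{Tal} M. Talagrand, Sharper bounds for Gaussian and empirical processes, \emph{Ann. Probab.} 22 (1994), 28--76.

\bibitem{vdG} S. van de Geer, \emph{Empirical Processes in M-Estimation}, Cambridge University Press, 2000.

\bibitem{vdVW} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.

\bibitem{Wil} S. S. Wilks, The large-sample distribution of the likelihood ratio for testing composite hypotheses, \emph{Ann. Math. Statist.} 9 (1938), 60--62.

\bibitem{WS} W. H. Wong and X. Shen, Probability inequalities for likelihood ratios and convergence rates of sieve MLEs, \emph{Ann. Statist.} 23 (1995), 339--362.

\bibitem{Woo} M. Woodroofe, Large deviations of likelihood ratio statistics with applications to sequential testing, \emph{Ann. Statist.} 6 (1978), 72--84.

\bibitem{Yur} V. V. Yurinskii, Exponential bounds for large deviations, \emph{Theory Probab. Appl.} 19 (1974), 154--155.

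\end{thebibliography}

\end{document}
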